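\documentclass{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\def\Fo{\mathbf{FOR}}
\def\IPAL{\mathbf{IPAL}}
\def\equ{\mathbf{equ}}
\def\Cl{\mathcal{C}}
\def\La{\mathcal{L}}
\def\Hc{\mathbf{H}}
\def\Lo{\mathbf{L}}
\def\vis{\mathtt{vis}}
\def\degre{\mathtt{deg}}
\newcommand{\ts}[1]{\|#1\|}
\newcommand{\an}[1]{\langle #1\rangle}
\begin{document}
\title{Without confluence, intuitionistic public announcement logic has no finite standard axiomatization in its own language}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Intuitionistic public announcement logic is traditionally interpreted in forward and backward confluent birelational frames.
Balbiani, van Ditmarsch, Gencer and Lerouvillois removed both conditions at the price of a new binary modality, and asked whether the original language has a reduction axiom for necessity over all frames.
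We show that it has none.
Our main result is stronger: its validities have no finite standard axiomatization, that is, none by finitely many schemes and truth-preserving schematic rules together with announcement necessitation and replacement of equivalents.
This remains so if all valid announcement-free formulas are granted as axioms, and if accessibility is an equivalence relation.
With P\v{r}enosil's possibility in the language, a class defined by some of reflexivity, symmetry, transitivity and the two confluence conditions has a finite standard axiomatization over its announcement-free validities exactly when all its frames are forward and backward confluent.
We also give complete infinite axiomatizations for all frames and for equivalence frames, and a finite one with a fresh-atom rule for the possibility-free language over all frames.
\end{abstract}

\section{Introduction}

Since Plaza~\cite{Plaza}, logics of public announcements have mostly been axiomatized by adding a few reduction axioms to a modal logic.
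The intuitionistic public announcement logic $\IPAL$ follows this pattern~\cite{BG16,MPS}.
Its language has the operators $\square$, $\lozenge$ and $[A]$, and its frames $(W,\leq,R)$ satisfy the forward and backward confluence conditions of Fischer Servi~\cite{FS}.
Other intuitionistic modal logics do without these conditions~\cite{BG25,BG26,Prenosil,Wijesekera}, and one would like to know what announcements become over their frames.

This question was taken up by Balbiani, van Ditmarsch, Gencer and Lerouvillois~\cite{BDGL}.
They observe that the usual reduction axiom for $\square$ fails over arbitrary frames.
They therefore drop $\lozenge$ and replace $\square$ by a binary operator $\triangleright$ of relativized necessity, a relative of constructive strict implication~\cite{LV}.
In the new language they obtain reduction axioms and finite axiomatizations for the class $\Cl_{\min}$ of all frames and the class $\Cl_{\equ}$ of frames where $R$ is an equivalence relation.
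They leave open whether some other reduction axiom for $\square$ would have made the change of language unnecessary, and they propose to recover possibility through a dual $\triangleleft$ of $\triangleright$.

The absence of reduction axioms would not by itself prevent a finite axiomatization.
In the classical logic of common knowledge, announcements cannot be eliminated unless a relativized operator is added~\cite{BEK}, and yet finitely many schemes and rules axiomatize the original language~\cite{BMS}.
We show that $\IPAL$ behaves differently.
Call a calculus \emph{standard} if, apart from announcement necessitation and replacement of equivalents, it consists of valid schemes and of schematic rules that preserve truth in each model.
Say that it has \emph{bounded width} if the number of announcement operators written in one scheme or rule is bounded.
Every finite calculus has bounded width, and keeps it when any set of announcement-free axioms is added.
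The following are our main results, the first being stated here in a special case.

\medskip\noindent
{\bf Proposition~\ref{prop:main}.}
In the language of $\IPAL$, with or without $\lozenge$, no standard calculus of bounded width is complete for $\Cl_{\min}$ or for $\Cl_{\equ}$.
For $\Cl_{\min}$, the same holds in the language with $\triangleright$ and $\triangleleft$.

\medskip\noindent
{\bf Proposition~\ref{prop:dichotomy}.}
Let $\Cl$ be defined by some of reflexivity, symmetry, transitivity, forward confluence and backward confluence.
In the language of $\IPAL$, $\Cl$ has a complete standard calculus of bounded width if and only if announcements can be eliminated over $\Cl$, if and only if all frames of $\Cl$ are forward and backward confluent.
Without $\lozenge$, the criterion is backward confluence alone.

\medskip
Here $\lozenge$ has P\v{r}enosil's truth condition~\cite{Prenosil}, as proposed in~\cite{BDGL}.
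The same construction gives a negative answer to the question about a reduction axiom for $\square$, and shows that no fixed number of announcement operators suffices to express all formulas (Proposition~\ref{prop:expressivity}).
On the positive side, we axiomatize $\Cl_{\min}$ and $\Cl_{\equ}$ in the language of $\IPAL$ by explicit standard calculi of unbounded width (Proposition~\ref{prop:completeness}).
For $\Cl_{\min}$ without $\lozenge$, one rule with a fresh atom gives a finite calculus (Proposition~\ref{prop:naming}), so some restriction on rules is needed in Proposition~\ref{prop:main}.

To prove Proposition~\ref{prop:main}, we build $n$ finite models such that, after any announcement, all but at most one of them agree about the modal operators.
Following the majority defines a nonstandard semantics.
A rule with few announcements cannot tell this semantics from a real one, although it falsifies a valid formula.
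Nonstandard semantics were used by Wang and Cao~\cite{WC} to show that particular classical calculi for announcements are incomplete.
Using structures whose small parts are standard is Monk's method in algebraic logic~\cite{Monk}.
For a non-finite axiomatizability result about other logics that lack uniform substitution, see~\cite{GK}.

Sections~\ref{sec:syntax}, \ref{sec:semantics} and~\ref{sec:axiomatization} define the languages, their semantics and the calculi.
Section~\ref{sec:pseudo} contains the construction, and Section~\ref{sec:incompleteness} draws the negative results from it.
Sections~\ref{sec:theories} and~\ref{sec:completeness} prove the positive results.
We take for granted only elementary facts about intuitionistic theories, for which see~\cite{CZ}.

\section{Syntax}\label{sec:syntax}

We fix countably many atoms $p,q,\ldots$ and write $(n)$ for $\{1,\ldots,n\}$.
The set $\Fo^{+}$ of \emph{formulas} is given by
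\[
A::=p\mid\bot\mid\top\mid A\vee A\mid A\wedge A\mid A\to A\mid\square A\mid\lozenge A\mid A\triangleright A\mid A\triangleleft A\mid[A]A.
\]
Negation and equivalence are the usual abbreviations, and $\an{A}B$ stands for $A\wedge[A]B$.
A \emph{language} is obtained from $\Fo^{+}$ by omitting some, or none, of $\lozenge$, $\triangleright$ and $\triangleleft$.
The language $\Fo$ of $\IPAL$ omits $\triangleright$ and $\triangleleft$.
The language $\Fo_{\square}$ omits $\lozenge$ as well; its members are the direct formulas of~\cite{BDGL}.

The \emph{width} of a formula is the number of occurrences of the announcement operator in it.
A formula is \emph{modal} if its width is $0$, and \emph{simple} if it is built from atoms by $\bot,\top,\vee,\wedge,\to$ alone.

For inductions we use the order of~\cite{BDGL}.
Let $\degre$ be $0$ on atoms and constants, let $\degre([A]B)=\degre(A)+2\,\degre(B)+1$, and let every other connective take the maximum degree of its arguments.
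Write $A\prec B$ if $A$ has smaller degree than $B$, or has the same degree and is shorter.
This order is well-founded, and proper subformulas precede a formula.
Moreover, $[A]B\prec[A]C$ if $B$ is a proper subformula of $C$, and $[\an{A}B]C\prec[A][B]C$.

\section{Semantics}\label{sec:semantics}

A \emph{frame} $(W,\leq,R)$ consists of a nonempty set, a preorder and a binary relation.
It is \emph{forward confluent} if $s\geq tRu$ implies $sRv\geq u$ for some $v$.
It is \emph{backward confluent} if $sRu\leq v$ implies $s\leq tRv$ for some $t$.
When $R$ is symmetric the two conditions are equivalent.
A \emph{context} is an upward closed subset of $W$, possibly empty.
A \emph{model} adds to a frame a valuation $V$ assigning a context to each atom.
We write $R|X$ for $R\cap(X\times X)$.

It will be useful to interpret formulas in more general structures.
A \emph{pseudo-model} $(W,\leq,(R_X)_X,V)$ has, in place of $R$, one binary relation $R_X$ on each context $X$.
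A model is regarded as the pseudo-model with $R_X=R|X$.
Given a context $X$, a relation $S$ on $X$ and contexts $U,U'\subseteq X$, put
\begin{align*}
U\to_X U'&=\{s\in X:\text{ there is no }t\geq s\text{ in }U\setminus U'\},\\
U\triangleright_S U'&=\{s\in X:\text{ there are no }t,u\text{ with }s\leq tSu\text{ and }u\in U\setminus U'\},\\
U\triangleleft_S U'&=\{s\in X:\text{ there are }t,u\text{ with }s\geq tSu\text{ and }u\in U'\setminus U\},
\end{align*}
and $\square_SU=X\triangleright_SU$, $\lozenge_SU=\emptyset\triangleleft_SU$.
The \emph{truth set} $\ts{A}_X$ is a context included in $X$, defined by induction on $A$.
We put $\ts{p}_X=V(p)\cap X$.
The connectives $\bot,\top,\vee,\wedge,\to$ are interpreted by $\emptyset,X,\cup,\cap,\to_X$, and the four modal connectives by the above operations with $S=R_X$.
Finally,
\[
\ts{[A]B}_X=Y\to_X\ts{B}_Y,\qquad\text{where }Y=\ts{A}_X.
\]
It follows that $\ts{\an{A}B}_X=\ts{B}_Y$.
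A superscript indicates the pseudo-model when necessary.

In a model, $\ts{A}_X$ is the truth set of $A$ in the restriction to $X$, so this is the semantics of~\cite{BDGL}.
We write $s\models A$ for $s\in\ts{A}_W$.
A formula is \emph{true} in a model if it is satisfied at every point, and \emph{$\Cl$-valid} if it is true in every model based on a frame of $\Cl$.
Formulas $A,B$ are \emph{$\Cl$-equivalent} if $A\leftrightarrow B$ is $\Cl$-valid.
Unfolding the definitions gives the following.

\begin{proposition}\label{prop:unfolding}
In a model, $s\models[A]\square B$ if and only if $u\models[A]B$ whenever $s\leq tRu$, $t\models A$ and $u\models A$.
Also, $s\models\an{A}\lozenge B$ if and only if there are $t,u$ such that $s\geq tRu$, $t\models A$ and $u\models\an{A}B$.
\end{proposition}

A model $M'=(W',\leq',R',V')$ \emph{covers} a model $M=(W,\leq,R,V)$ if there is a surjection $f:W'\to W$ such that $R=\{(f(x),f(y)):xR'y\}$, $V'(p)=f^{-1}(V(p))$ for all $p$, and $x\leq'y$ exactly when $f(x)\leq f(y)$.
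Thus $\leq'$ and $V'$ are determined by $f$.
A Kripke frame $\mathfrak F=(F,S)$ is \emph{proper} if $xSy$ for some $x\neq y$.
Let $\Cl_{\mathfrak F}$ be the class of frames $(W,\leq,R)$ such that $(W,R)$ is a disjoint union of copies of $\mathfrak F$.
If $\mathfrak F$ has two points and the universal relation, then $\Cl_{\mathfrak F}\subseteq\Cl_{\equ}$.
The next proposition adapts the construction in the proof of~\cite[Proposition~12]{BDGL}.

\begin{proposition}\label{prop:covers}
$\mathbf{(1)}$~If $M'$ covers $M$, then the same formulas are true in both.
$\mathbf{(2)}$~If $\mathfrak F$ is proper, then every model with a reflexive and symmetric relation is covered by a model based on a frame of $\Cl_{\mathfrak F}$.
\end{proposition}
\begin{proof}
$\mathbf{(1)}$~By induction on $A$, we have $\ts{A}^{M'}_{f^{-1}(X)}=f^{-1}(\ts{A}^M_X)$ for all contexts $X$.
For $\square$ and $\triangleright$, a path $x\leq'yR'y'$ is mapped to a path in $M$.
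Conversely, given $f(x)\leq tRu$, choose $yR'y'$ with $f(y)=t$ and $f(y')=u$; then $x\leq'y$.
For $\lozenge$ and $\triangleleft$, reverse the preorders.
The other cases are immediate.

$\mathbf{(2)}$~Fix $xSy$ in $\mathfrak F$ with $x\neq y$.
For each pair $(t,u)\in R$, take a copy of $\mathfrak F$, and let $f$ send its point $y$ to $u$ and its other points to $t$.
The image of the relation of this copy contains $(t,u)$ and is included in $\{t,u\}^2\subseteq R$.
Since $R$ is reflexive, $f$ is onto.
\qed
\end{proof}

\section{Axiomatization}\label{sec:axiomatization}

Fix a language $\La$.
A \emph{scheme} is built like a formula of $\La$, from atoms and from \emph{variables} $\alpha,\beta,\ldots$
A \emph{substitution} replaces the variables by formulas of $\La$ and leaves the atoms alone.
A \emph{rule} is a finite list $\varphi_1,\ldots,\varphi_m/\varphi_0$ of schemes, an axiom being a rule with $m=0$.
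Its \emph{width} is the total number of announcement operators in these schemes.

A \emph{standard calculus for $\Cl$} is a set of rules such that, for every instance of one of them and every model based on a frame of $\Cl$, if the premises are true in the model then so is the conclusion.
Its \emph{theorems} form the least subset of $\La$ closed under the instances of its rules and under
\begin{description}
\item[$(\mathbf{AN})$] from $B$, infer $[A]B$;
\item[$(\mathbf{RE})$] from $A\leftrightarrow B$, infer $C\leftrightarrow C'$, where $C'$ results from $C$ by replacing an occurrence of $A$ by $B$.
\end{description}
If $\Cl$ is closed under restriction to nonempty contexts, then all theorems are $\Cl$-valid.
The calculus is \emph{complete} if all $\Cl$-valid formulas of $\La$ are theorems.
It has \emph{bounded width} if the widths of its rules have a finite bound.
It is \emph{finite} if its rules arise from finitely many by replacing atoms by atoms.
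Notice that bounded width restricts the schemes and not their instances.
It also allows infinitely many axioms, for example all $\Cl$-valid modal formulas.

The \emph{basic calculus} consists of the axiom schemes of intuitionistic propositional logic, modus ponens, the reduction axioms
\begin{gather*}
[A]p\leftrightarrow(A\to p),\qquad[A]\bot\leftrightarrow\neg A,\qquad[A]\top\leftrightarrow\top,\\
[A](B\vee C)\leftrightarrow(A\to[A]B\vee[A]C),\qquad[A](B\wedge C)\leftrightarrow[A]B\wedge[A]C,\\
[A](B\to C)\leftrightarrow([A]B\to[A]C),\qquad[A][B]C\leftrightarrow[\an{A}B]C
\end{gather*}
of~\cite{BDGL}, and the two axioms
\[
(\mathbf{A1})\ \ [\top]A\leftrightarrow A,\qquad(\mathbf{A2})\ \ [A]B\leftrightarrow(A\to\an{A}B).
\]
All of these are $\Cl_{\min}$-valid by the definition of truth sets.

We now define calculi in $\Fo$ for $\Cl_{\min}$ and $\Cl_{\equ}$.
A \emph{link} is a quadruple $(G,H,C,D)$ of one of the forms
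\[
(\an{A}\square B,\ \bot,\ A,\ [A]B)\qquad\text{and}\qquad(A,\ \an{A}\lozenge B,\ \an{A}B,\ \bot).
\]
Given links $(G_i,H_i,C_i,D_i)$ for $i\in(m)$, where $m\geq0$, put $G=\bigwedge_iG_i$ and $H=\bigvee_iH_i$.
Let $\Pi(E,F)$ be the set of the formulas
\[
E\wedge\bigwedge_{i\in I}D_i\ \to\ F\vee\bigvee_{i\in(m)\setminus I}C_i\qquad(I\subseteq(m)).
\]
The calculus $\Hc_{\min}$ adds to the basic calculus, for every finite list of links, the rules
\begin{description}
\item[$(\mathbf R\square)$] from $\Pi(A,[A]B)$, infer $G\wedge(H\to[A]\square B)\to[A]\square B$;
\item[$(\mathbf R\lozenge)$] from $\Pi(\an{A}B,\bot)$ and $\an{A}\lozenge B\to G\vee K$, infer $\an{A}\lozenge B\to H\vee K$.
\end{description}
These extend to announcements the principles that connect $\square$ and $\lozenge$ in~\cite{BG25,Prenosil}.
The calculus $\Hc_{\equ}$ differs in two respects.
The converse $(C,D,G,H)$ of a link $(G,H,C,D)$ also counts as a link, and each link gives an axiom $G\wedge C\to H\vee D$.
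In $\Fo_{\square}$, we omit $(\mathbf R\lozenge)$ and the links that display $\lozenge$.

\begin{proposition}[Soundness]\label{prop:soundness}
$\Hc_{\min}$ is a standard calculus for $\Cl_{\min}$, and $\Hc_{\equ}$ is a standard calculus for $\Cl_{\equ}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:unfolding}, for each link $(G,H,C,D)$ there is no edge $tRu$ with $t\models G$, $t\not\models H$, $u\models C$ and $u\not\models D$.
This extends to converse links if $R$ is symmetric, and gives the additional axioms if $R$ is reflexive.
Now take a list of links and suppose that $\Pi(E,F)$ is true in the model.
Then
\begin{description}
\item[$(\ast)$] if $tRu$, $t\models G$, $t\not\models H$ and $u\models E$, then $u\models F$.
\end{description}
Indeed, for $I=\{i:u\models D_i\}$, no $C_i$ with $i\notin I$ holds at $u$.

For $(\mathbf R\square)$, suppose that $s$ satisfies $G$ and $H\to[A]\square B$ but not $[A]\square B$.
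Take $s\leq tRu$ with $t\models A$, $u\models A$ and $u\not\models[A]B$.
Then $t\not\models[A]\square B$, so $t\not\models H$, while $t\models G$.
This contradicts $(\ast)$.

For $(\mathbf R\lozenge)$, suppose that $s$ satisfies $\an{A}\lozenge B$ but not $H\vee K$.
Take $s\geq tRu$ with $t\models A$ and $u\models\an{A}B$.
Then $t$ satisfies $\an{A}\lozenge B$ but neither $H$ nor $K$.
The last premise gives $t\models G$, which contradicts $(\ast)$.
\qed
\end{proof}

\section{Pseudo-models}\label{sec:pseudo}

We say that a class of frames has
\begin{itemize}
\item \emph{type 1} if it includes $\Cl_{\mathfrak F}$ for some proper $\mathfrak F$;
\item \emph{type 2} if it contains all finite forward confluent frames where $R$ is a preorder;
\item \emph{type 3} if it contains all finite backward confluent frames where $R$ is a preorder.
\end{itemize}
Thus $\Cl_{\min}$ has all three types and $\Cl_{\equ}$ has type~1.
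More generally, if a classical normal modal logic has a proper Kripke frame, then the class of all $(W,\leq,R)$ such that $(W,R)$ validates this logic has type~1.

Fix $n\geq2$.
For each type we define models $M_i=(W,\leq,R_i,V)$ for $0\leq i\leq n$, and a pseudo-model $N$.
Throughout this section, formulas and schemes belong to $\Fo$ in types 1 and~2, and to $\Fo^{+}$ in type~3.
In the definitions, $i$ and $j$ range over $(n)$.

\medskip\noindent
{\bf Type 1.}
The points are $a,g,h,z$ and all $b_j,c_j$.
The order is generated by
\[
a\leq b_j\leq h\leq z,\qquad c_j\leq g\leq z,\qquad c_j\leq b_i\quad(i\neq j).
\]
The relation $R_0$ is the least reflexive and symmetric relation containing
\[
(z,g),\quad(z,h),\quad(h,b_j),\quad(b_j,a),\quad(b_j,c_j),\quad(g,c_j).
\]
Put $R_i=R_0\cup\{(g,b_i),(b_i,g)\}$ and $V(q)=W\setminus\{a\}$.

\medskip\noindent
{\bf Type 2.}
Take the models of type~1 and add $W\times\{z\}$ to each of $R_0,\ldots,R_n$.

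\medskip\noindent
{\bf Type 3.}
The points are $a,d,e,g,z$ and all $b_j,c_j$.
The order has $z$ as its greatest element and is otherwise generated by
\[
a\leq b_j,\qquad a\leq d,\qquad a\leq e,\qquad c_j\leq b_j,\qquad c_j\leq g.
\]
The relation $R_0$ is the least reflexive relation containing $\{z\}\times W$ and
\[
(a,d),\qquad(c_j,e),\qquad(c_j,b_i)\quad(i\neq j).
\]
Put $R_i=R_0\cup\{(g,b_i)\}$, $V(q)=\{g,z,b_1,\ldots,b_n\}$, $V(r)=\{d,z\}$ and $V(r')=\{e,z\}$.

\medskip
In all three types, let
\[
X_0=W\setminus\{c_1,\ldots,c_n\},\qquad X_j=X_0\cup\{c_j\},\qquad V(p_j)=X_j,
\]
and let the atoms not yet mentioned be false everywhere.
The pseudo-model $N$ differs from $M_0$ in one context only:
\[
R_{X_0}=(R_1\cup\ldots\cup R_n)|X_0,\qquad R_X=R_0|X\quad\text{for }X\neq X_0.
\]
Notice that every nonempty context contains $z$, and that the set of points above $a$ is $X_0\setminus\{g\}$.

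We first check that the models $M_i$ can be used to test a calculus for a class of the corresponding type.

\begin{proposition}\label{prop:inclass}
Let $\Cl$ be a class of the type under consideration.
For every $i\in(n)$, every valuation $V'$ and every nonempty context $X$, the restriction of $(W,\leq,R_i,V')$ to $X$ is covered by a model based on a frame of $\Cl$.
\end{proposition}
\begin{proof}
In type~1, apply Proposition~\ref{prop:covers}.
In type~2, first cover the corresponding model of type~1 by a finite model with an equivalence relation, as in the proof of that proposition.
Add a point $z'$ with $f(z')=z$, and an edge to $z'$ from every point, including $z'$.
The result is a cover whose relation is a preorder.
It is forward confluent because every point is below $z'$ and has an edge to $z'$.

In type~3, the restricted frame itself belongs to $\Cl$.
It is backward confluent because $s\leq zR_iv$ for all $s,v$.
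For transitivity, consider the edges that are not loops.
None enters $z$, and those that do not leave $z$ end in one of $d,e,b_1,\ldots,b_n$, from which none leaves.
\qed
\end{proof}

Call $i\in(n)$ \emph{good for $X$} if each modal connective, applied to sets of the form $\ts{A}^N_X$, gives the same result with $R_i|X$ as with $R_X$.
The next proposition says that $N$ agrees with almost all the $M_i$ in each context.

\begin{proposition}\label{prop:majority}
For every context $X$, at most one $i\in(n)$ is not good for $X$.
\end{proposition}
\begin{proof}
We may assume $X\neq\emptyset$.
In type~3, all the relations considered contain $\{z\}\times X$.
Hence $U\triangleright_SU'$ is $X$ if $U\subseteq U'$, and is empty otherwise, whichever of them is taken as $S$.
In that type we need therefore only examine $\triangleleft$, of which $\lozenge$ is a special case.

\smallskip\noindent
{\bf Case 1: some $c_j$ belongs to $X$.}
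Then $g\in X$ and $R_X=R_0|X$.
We show that every $i\neq j$ is good.
In types 1 and~2, the two additional edges of $R_i$ do not affect $\square$ on upward closed sets, because
\[
gR_0c_j\leq b_i\qquad\text{and}\qquad b_i\leq zR_0g.
\]
They do not affect $\lozenge$ either, because
\[
gR_0z\geq b_i\qquad\text{and}\qquad b_i\geq c_jR_0g.
\]
In type~3, the additional edge does not affect $\triangleleft$, because $g\geq c_jR_0b_i$.

\smallskip\noindent
{\bf Case 2: $X\subseteq X_0\setminus\{a\}$.}
Then $N$ and $M_0$ coincide on all contexts included in $X$.
We show that every $i$ is good.
In types 1 and~2, every atom has truth set $X$ or $\emptyset$, and both sets are fixed by $\square_S$ and $\lozenge_S$ for every reflexive $S$.
By induction, every formula has truth set $X$ or $\emptyset$, and the assertion follows.
In type~3, we may assume $g,b_i\in X$.
Exchanging $g$ and $b_i$ is an automorphism of the restriction of $M_0$ to $X$, so these points belong to the same truth sets.
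The edge $(g,b_i)$ thus adds nothing to the loop $(g,g)$.

\smallskip\noindent
{\bf Case 3: $X=X_0\setminus\{g\}$.}
Then $R_i|X=R_X$ for every $i$.

\smallskip\noindent
{\bf Case 4: $X=X_0$.}
Again every $i$ is good.
In types 1 and~2, consider the chain
\[
U_0=\emptyset,\quad U_1=\{z\},\quad U_2=\{g,h,z\},\quad U_3=X_0\setminus\{a\},\quad U_4=X_0.
\]
Whether $S$ is $R_{X_0}$ or $R_i|X_0$ with $i\in(n)$, the modal operations on this chain are as follows.
\[
\begin{array}{l|ccccc}
U&\ U_0\ &\ U_1\ &\ U_2\ &\ U_3\ &\ U_4\ \\\hline
\square_SU&U_0&U_0&U_1&U_2&U_4\\
\lozenge_SU\text{ in type 1}\ &U_0&U_2&U_3&U_4&U_4\\
\lozenge_SU\text{ in type 2}&U_0&U_4&U_4&U_4&U_4
\end{array}
\]
It suffices to show by induction that every $\ts{A}^N_{X_0}$ belongs to the chain.
This is clear for atoms, constants, $\vee$, $\wedge$, $\square$ and $\lozenge$.
For $l<4$, every point of $X_0\setminus U_l$ is below a point of $U_{l+1}\setminus U_l$.
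Hence $U_k\to_{X_0}U_l$ is $U_4$ if $k\leq l$ and is $U_l$ otherwise, which settles implication.
For $[A]B$, the set $Y=\ts{A}^N_{X_0}$ belongs to the chain.
So does $\ts{B}^N_Y$, by induction if $Y=X_0$, and by Case~2 otherwise.
Hence so does $Y\to_{X_0}\ts{B}^N_Y$.

In type~3, any permutation $\pi$ of $b_1,\ldots,b_n$, fixing the other points of $X_0$, preserves $R_{X_0}$ and the restrictions of $\leq$, $R_0$ and $V$ to $X_0$.
By induction, $\ts{A}^N_{\pi(Y)}=\pi(\ts{A}^N_Y)$ for all contexts $Y\subseteq X_0$.
Thus $\ts{A}^N_{X_0}$ contains all or none of $b_1,\ldots,b_n$.
One edge $(g,b_i)$ therefore has the same effect as all of them together.

\smallskip
Since the points above $a$ form $X_0\setminus\{g\}$, the four cases are exhaustive.
\qed
\end{proof}

A variable of a rule may be instantiated by a formula with any number of announcements, whose meaning in $N$ need not be its meaning in any $M_i$.
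Proposition~\ref{prop:transfer} overcomes this difficulty by changing the instance.

\begin{proposition}\label{prop:transfer}
Let $\varphi_0,\ldots,\varphi_m$ be schemes of total width at most $k$, let $\sigma$ be a substitution and let $X$ be a context.
There are a valuation $V'$, agreeing with $V$ on the atoms of these schemes, and a substitution $\sigma'$, whose values are modal formulas of $\Fo_{\square}$, with the following property.
For all but at most $k+1$ indices $i\in(n)$, the model $M'_i=(W,\leq,R_i,V')$ satisfies
\[
\ts{\sigma'(\varphi_l)}^{M'_i}_X=\ts{\sigma(\varphi_l)}^N_X\qquad(0\leq l\leq m).
\]
\end{proposition}
\begin{proof}
For the finitely many contexts $Y$, choose distinct atoms $x_Y$ that do not occur in the schemes.
Put $V'(x_Y)=Y$, and let $V'$ agree with $V$ elsewhere.

\smallskip\noindent
{\bf We claim that a modal formula can recognize the current context.}
Let $Z$ be a nonempty context.
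Each of its points is reached from $z$ in at most three steps of $R_0|Z$.
In type~3 one step suffices.
In types 1 and~2, use initial segments of the paths $z,h,b_j,a$ and $z,g,c_j$.
These paths descend in the order, so such a segment lies in $Z$ as soon as its last point does.
Since $z$ is the greatest point and $R_i$ is reflexive, $\ts{\square\square\square x_Y}^{M'_i}_Z$ is $Z$ if $Z\subseteq Y$, and is empty otherwise.
Hence the formula
\[
\delta_Y=\square\square\square x_Y\wedge\bigwedge_{Y'\subsetneq Y}\neg\square\square\square x_{Y'},
\]
where $Y'$ ranges over contexts, has truth set $Z$ in the context $Z$ if $Z=Y$, and the empty truth set otherwise.
This proves the claim.

For each variable $\alpha$, write $Y_\alpha=\ts{\sigma(\alpha)}^N_Y$ and put
$\sigma'(\alpha)=\bigvee_Y(\delta_Y\wedge x_{Y_\alpha})$.
Then, for every $i\in(n)$ and every context $Z$,
\begin{equation}\label{eq:variables}
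\ts{\sigma'(\alpha)}^{M'_i}_Z=\ts{\sigma(\alpha)}^N_Z.
\end{equation}

Next, define the set $\vis(\varphi,Z)$ of contexts \emph{visited} by a scheme from $Z$.
For variables, atoms and constants it is $\{Z\}$.
For a connective other than announcement it is the union of the sets for the arguments.
Finally,
\[
\vis([\varphi]\psi,Z)=\vis(\varphi,Z)\cup\vis(\psi,\ts{\sigma(\varphi)}^N_Z).
\]
By induction, $\vis(\varphi,Z)$ contains $Z$, and the number of its other members is at most the width of $\varphi$.

\smallskip\noindent
{\bf We claim that $\ts{\sigma'(\varphi)}^{M'_i}_Z=\ts{\sigma(\varphi)}^N_Z$ if $i$ is good for all members of $\vis(\varphi,Z)$.}
We use induction on $\varphi$, for all $Z$ at once.
For variables this is~(\ref{eq:variables}).
Atoms of the given schemes and propositional connectives have the same interpretation on both sides.
For a modal connective, the induction hypothesis identifies the arguments with truth sets of formulas in $N$, and $i$ is good for $Z$.
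For $[\varphi]\psi$, the hypothesis for $\varphi$ shows that both sides pass to the same context $\ts{\sigma(\varphi)}^N_Z$, where the hypothesis for $\psi$ applies.
This proves the claim.

Together, $\varphi_0,\ldots,\varphi_m$ visit at most $k+1$ contexts from $X$.
By Proposition~\ref{prop:majority}, each of them excludes at most one index.
\qed
\end{proof}

It remains to show that $N$ differs from a model in a way that the language can detect.

\begin{proposition}\label{prop:witness}
There are formulas $E_1,\ldots,E_n$ and $F_n$ in $\Fo$, which in types 1 and~2 belong to $\Fo_{\square}$, such that:
\begin{description}
\item[$\mathbf{(1)}$] each $E_j$ has width $1$ and, for $i\in(n)$, it holds at $g$ in $M_i$ exactly when $i\neq j$ (types 1 and~2), or exactly when $i=j$ (type~3);
\item[$\mathbf{(2)}$] $F_n$ is $\Cl_{\min}$-valid, but $g\notin\ts{F_n}^N_W$.
\end{description}
\end{proposition}
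\begin{proof}
Let $P=p_1\wedge\ldots\wedge p_n$.
Since $n\geq2$, it holds exactly on $X_0$.

\smallskip\noindent
{\bf Types 1 and 2.}
Put $D=P\to\square P\vee\square q$, $E_j=\an{p_j}\square D$ and
\[
F_n=\bigwedge_jE_j\ \wedge\ \square\Big(\bigwedge_j\an{p_j}D\to[P]\square q\Big)\ \to\ [P]\square\square q.
\]
Suppose that a point $s$ of an arbitrary model satisfies the antecedent.
Let $s\leq tRu$, where $t$ and $u$ satisfy $P$.
By Proposition~\ref{prop:unfolding}, $u\models\an{p_j}D$ for every $j$, and hence $u\models[P]\square q$.
The same proposition now gives $s\models[P]\square\square q$.
Thus $F_n$ is valid.

Consider the context $X_j$ in $M_i$, where $0\leq i\leq n$.
The points with an edge to $a$ are $a,b_1,\ldots,b_n$.
Those with an edge to $c_j$ are $c_j,g,b_j$.
Hence
\begin{gather*}
\ts{\square q}_{X_j}=\{g,h,z\},\qquad\ts{\square P}_{X_j}=\{h,z\}\cup\{b_l:l\neq j\},\\
\ts{D}_{X_j}=X_j\setminus\{a,b_j\}.
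\end{gather*}
The points $u\in X_j$ such that $g\leq tR_iu$ for some $t$ are $g,h,z,c_j$ and, if $i\neq0$, the point $b_i$.
So $E_j$ holds at $g$ in $M_i$ exactly when $i\neq j$.

Since $D$ is modal and $R_{X_j}=R_0|X_j$, the computation for $i=0$ applies to $N$.
Thus all $E_j$ hold at $g$ in $N$, and $\ts{\bigwedge_j\an{p_j}D}^N_W=\{g,h,z\}$.
By the table in the proof of Proposition~\ref{prop:majority}, we have $\ts{\square q}^N_{X_0}=\{g,h,z\}$ and $\ts{\square\square q}^N_{X_0}=\{z\}$.
By the first equality, the implication under $\square$ in $F_n$ holds throughout $W$.
By the second, $[P]\square\square q$ fails at $g$.
Hence $F_n$ fails at $g$.

\smallskip\noindent
{\bf Type 3.}
Put $B=q\wedge\lozenge r$, $D=B\wedge\lozenge r'$, $E_j=\an{p_j}\lozenge D$ and
\[
C=P\wedge\Big(B\to\bigvee_j\an{p_j}D\Big),\qquad F_n=\an{C}\lozenge B\to\bigvee_jE_j.
\]
Suppose that $s\models\an{C}\lozenge B$ in an arbitrary model.
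Take $s\geq tRu$ with $t\models C$ and $u\models\an{C}B$.
A witness for $\lozenge r$ in a restriction is also a witness in the whole model, so $u\models B$.
As $u\models C$, we obtain $u\models\an{p_j}D$ for some $j$.
As $t\models p_j$, we obtain $s\models E_j$.
Thus $F_n$ is valid.

In $N$ and in every $M_i$, and in every context including $X_0$, the points with an edge into $V(r)$ are $a,d,z$.
The truth set of $B$ there is therefore $\{z,b_1,\ldots,b_n\}$.
In $X_j$, the points with an edge into $V(r')$ are $c_j,e,z$, so $\ts{D}_{X_j}=\{z,b_j\}$.
The points $u\in X_j$ such that $g\geq tR_iu$ for some $t\in X_j$ are $g,c_j,e$, all $b_l$ with $l\neq j$ and, if $i\neq0$, the point $b_i$.
So $E_j$ holds at $g$ in $M_i$ exactly when $i=j$, and it fails at $g$ in $N$.
The same computation gives $\ts{C}^N_W=X_0$.
Since $gR_{X_0}b_1$ and $b_1\in\ts{B}^N_{X_0}$, the antecedent of $F_n$ holds at $g$ in $N$.
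Hence $F_n$ fails there.
\qed
\end{proof}

\section{Incompleteness}\label{sec:incompleteness}

Call a pair $(\La,\Cl)$, consisting of a language and a class of frames, \emph{critical} if either $\La\subseteq\Fo$ and $\Cl$ has type 1 or~2, or $\La\supseteq\Fo$ and $\Cl$ has type~3.
In particular, $\Cl_{\min}$ forms a critical pair with each of $\Fo_{\square}$, $\Fo$ and $\Fo^{+}$, and $\Cl_{\equ}$ does so with each of $\Fo_{\square}$ and $\Fo$.

\begin{proposition}[Non-finite axiomatizability]\label{prop:main}
Let $(\La,\Cl)$ be critical.
Every standard calculus for $\Cl$ in $\La$ of bounded width fails to prove some $\Cl_{\min}$-valid formula of $\La\cap\Fo$.
In particular, no finite standard calculus is complete for $\Cl$, even after all $\Cl$-valid modal formulas have been added to it.
\end{proposition}
\begin{proof}
Suppose that all rules have width at most $k$.
Take the construction of the appropriate type with $n=k+2$.
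Let $T$ be the set of all $A\in\La$ such that $\ts{A}^N_X=X$ for every context $X$.
By the definition of truth sets, $T$ is closed under $(\mathbf{AN})$ and $(\mathbf{RE})$.

\smallskip\noindent
{\bf We claim that $T$ is closed under the rules of the calculus.}
Let $\varphi_1,\ldots,\varphi_m/\varphi_0$ be one of them, and suppose that $\sigma(\varphi_1),\ldots,\sigma(\varphi_m)\in T$.
Let $X$ be a nonempty context.
Take $V'$ and $\sigma'$ from Proposition~\ref{prop:transfer}.
Since $n>k+1$, its equalities hold for some $i$.
Hence $\sigma'(\varphi_1),\ldots,\sigma'(\varphi_m)$ are true in the restriction of $M'_i$ to $X$.
By Propositions~\ref{prop:inclass} and~\ref{prop:covers}, this restriction has the same true formulas as some model based on a frame of $\Cl$.
As the calculus is standard, $\sigma'(\varphi_0)$ is true in it too.
Therefore $\ts{\sigma(\varphi_0)}^N_X=X$, which proves the claim.

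Thus $T$ contains all theorems.
By Proposition~\ref{prop:witness}, it does not contain the valid formula $F_n$.
\qed
\end{proof}

The next proposition answers the question of~\cite{BDGL} about a reduction axiom for $\square$.
It also shows that adding $\triangleleft$ does not provide one for $\lozenge$.

\begin{proposition}\label{prop:expressivity}
\begin{description}
\item[$\mathbf{(1)}$] If $(\La,\Cl)$ is critical then, for every $k$, some formula of $\La\cap\Fo$ of width $k+2$ is not $\Cl$-equivalent to any formula of $\La$ of width at most $k$.
\item[$\mathbf{(2)}$] If $\Cl$ has type 1 or~2, then $[p]\square q$ is not $\Cl$-equivalent to any modal formula of $\Fo$.
If $\Cl$ has type~3, then $[p]\lozenge q$ is not $\Cl$-equivalent to any modal formula of $\Fo^{+}$.
\item[$\mathbf{(3)}$] If $\Cl$ has type 1 or~2, then $p\triangleright(\square q\vee\square r)$ is not $\Cl$-equivalent to any formula of $\Fo$.
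\end{description}
\end{proposition}
\begin{proof}
$\mathbf{(1)}$~Take $n=2k+4$ and $J=(k+2)$.
Say that a formula \emph{separates} if it has one truth value at $g$ in all $M_i$ with $i\in J$, and the other in all $M_i$ with $i\in(n)\setminus J$.
By Propositions~\ref{prop:inclass} and~\ref{prop:covers}, this property is preserved by $\Cl$-equivalence.
A formula of width at most $k$ is a scheme without variables.
By Proposition~\ref{prop:transfer}, its truth set is the same in all but at most $k+1$ of $M_1,\ldots,M_n$, so it does not separate.
By Proposition~\ref{prop:witness}, however, $\bigwedge_{j\in J}E_j$ separates in types 1 and~2, and $\bigvee_{j\in J}E_j$ separates in type~3.

$\mathbf{(2)}$~Suppose that $[p]\square q$ is $\Cl$-equivalent to a modal formula $\chi(p,q)$.
By Proposition~\ref{prop:unfolding}, giving $p$ and $q$ the truth sets of $A$ and $[A]B$ shows that $[A]\square B$ is $\Cl$-equivalent to $\chi(A,[A]B)$.
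By induction on $\prec$, using the reduction axioms of the basic calculus, every formula of $\Fo_{\square}$ then has a modal equivalent in $\Fo$.
This is false for the separating formula in $\mathbf{(1)}$ with $k=0$.
Likewise, a modal equivalent of $[p]\lozenge q$ would express $\an{A}\lozenge B$, and hence $[A]\lozenge B$, as a modal combination of $A$ and $[A]B$.
It would thus eliminate the announcements from the separating formula of type~3, whose only modal connective is $\lozenge$.

$\mathbf{(3)}$~Suppose that there is an equivalent of width $k$, and take $n$ and $J$ as in $\mathbf{(1)}$.
A simple formula $A$ satisfies $\ts{A}_X=\ts{A}_W\cap X$.
Replacing atoms by simple formulas therefore preserves $\Cl$-equivalence, as well as width.
Replace $p$ by $P$ and $r$ by $Q=\bigvee_{j\in J}p_j$.
The points $u\in X_0$ such that $g\leq tR_iu$ for some $t$ are $g,h,z,b_i$.
The first three satisfy $\square q$.
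The point $b_i$ does not, and it satisfies $\square Q$ exactly when $i\in J$.
So $P\triangleright(\square q\vee\square Q)$ separates, a contradiction.
\qed
\end{proof}

The results for type~2 do not depend on our choice of possibility.
Wijesekera's $\lozenge A$ holds at $s$ if every $t\geq s$ has a successor satisfying $A$~\cite{Wijesekera}.
This agrees with our truth condition on forward confluent frames, hence on the covers used in type~2 and on their restrictions.
For $\Fo$ and classes of type~2, including $\Cl_{\min}$, Propositions~\ref{prop:main} and~\ref{prop:expressivity} therefore hold with Wijesekera's reading as well.

We can now say exactly when the traditional approach works among the usual classes of frames.

\begin{proposition}[Dichotomy]\label{prop:dichotomy}
Let $\Cl$ be the class defined by some of the following conditions: reflexivity, symmetry and transitivity of $R$, forward confluence and backward confluence.
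In the language $\Fo$, the following are equivalent:
\begin{description}
\item[$\mathbf{(i)}$] all frames of $\Cl$ are forward and backward confluent;
\item[$\mathbf{(ii)}$] every formula is $\Cl$-equivalent to a modal formula;
\item[$\mathbf{(iii)}$] some finite standard calculus for $\Cl$ becomes complete when the $\Cl$-valid modal formulas are added to it;
\item[$\mathbf{(iv)}$] some standard calculus for $\Cl$ of bounded width is complete.
\end{description}
The same holds in $\Fo_{\square}$, with backward confluence alone in $\mathbf{(i)}$.
\end{proposition}
\begin{proof}
That $\mathbf{(i)}$ implies $\mathbf{(ii)}$ and $\mathbf{(iii)}$ is the known reduction argument~\cite{BG16,MPS}, which we recall.
Backward confluence validates $[A]\square B\leftrightarrow(A\to\square[A]B)$.
Indeed, if $t\models\an{A}\square B$, $tRu\leq v$ and $v\models A$, then $t\leq t'Rv$ for some $t'$, so $v\models\an{A}B$.
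Forward confluence validates $[A]\lozenge B\leftrightarrow(A\to\lozenge\an{A}B)$.
Indeed, if $t\models A$, $t\geq t'Ru$ and $u\models\an{A}B$, then $tRv\geq u$ for some $v$, so $t\models\an{A}\lozenge B$.
The other two implications hold in all frames.
Add these axioms, or only the first in the case of $\Fo_{\square}$, to the basic calculus.
By induction on $\prec$, each formula is provably equivalent to a modal formula.
Since the five conditions are preserved by restriction to contexts, the equivalence is also $\Cl$-valid.
This gives $\mathbf{(ii)}$ and $\mathbf{(iii)}$, and $\mathbf{(iii)}$ implies $\mathbf{(iv)}$.

Conversely, suppose that some frame of $\Cl$ is not backward confluent.
Then the defining conditions do not include backward confluence, and do not include both symmetry and forward confluence.
If they do not include forward confluence, then $\Cl\supseteq\Cl_{\equ}$ and $\Cl$ has type~1.
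Otherwise $\Cl$ has type~2.
Suppose next that all frames of $\Cl$ are backward confluent but some frame is not forward confluent.
Then the conditions include neither symmetry nor forward confluence, so $\Cl$ has type~3.
Thus the pair is critical whenever $\mathbf{(i)}$ fails, and Propositions~\ref{prop:main} and~\ref{prop:expressivity} refute $\mathbf{(iv)}$ and $\mathbf{(ii)}$.
\qed
\end{proof}

\section{Theories}\label{sec:theories}

We turn to the positive results.
Let $\Lo$ be the set of theorems of $\Hc_{\min}$ or of $\Hc_{\equ}$, in $\Fo$ or in $\Fo_{\square}$.
In the latter language, everything about $\lozenge$ is to be ignored.
A \emph{theory} is a set of formulas that includes $\Lo$ and is closed under modus ponens.
It is \emph{prime} if it omits $\bot$ and contains a disjunct of each of its disjunctions.
We use the usual separation property: if a theory contains no finite disjunction of members of a set $\Sigma$, then it extends to a prime theory disjoint from $\Sigma$.
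Its following consequence is also standard.

\begin{proposition}\label{prop:minimal}
Every prime theory including a theory $T$ includes a prime theory $\Gamma$ that is minimal among those including $T$.
For such a $\Gamma$ and every $G\in\Gamma$, there is $K\notin\Gamma$ with $G\vee K\in T$.
\end{proposition}
\begin{proof}
The intersection of a nonempty chain of prime theories is prime, so Zorn's Lemma gives $\Gamma$.
The complement of $\Gamma$ contains $\bot$ and is closed under disjunction.
If there were no such $K$, separation would give a prime theory including $T$, included in $\Gamma$ and omitting $G$.
This contradicts minimality.
\qed
\end{proof}

For prime theories, write $\Gamma R_{\Lo}\Delta$ if there is no link $(G,H,C,D)$ with $G\in\Gamma$, $H\notin\Gamma$, $C\in\Delta$ and $D\notin\Delta$.
The next two propositions provide the successors needed in the canonical model.

\begin{proposition}\label{prop:compactness}
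Let $\Gamma$ be prime, and suppose that no prime $\Delta$ satisfies $\Gamma R_{\Lo}\Delta$, $E\in\Delta$ and $F\notin\Delta$.
Then there is a finite list of links for which $G\in\Gamma$, $H\notin\Gamma$ and $\Pi(E,F)\subseteq\Lo$.
\end{proposition}
\begin{proof}
The prime theories form a closed subspace of the space of all sets of formulas with the product topology.
Hence each set $O(C,D)=\{\Delta\text{ prime}:C\in\Delta,\ D\notin\Delta\}$ is compact, and is open in this subspace.
By hypothesis, $O(E,F)$ is covered by the sets $O(C,D)$ coming from links whose first component is in $\Gamma$ and whose second component is not.
Take a finite subcover, given by links $(G_i,H_i,C_i,D_i)$ for $i\in(m)$.
Then $G\in\Gamma$ and, by primeness, $H\notin\Gamma$.
If the member of $\Pi(E,F)$ indexed by $I$ were not in $\Lo$, some member of $O(E,F)$ would contain $D_i$ for all $i\in I$ and omit $C_i$ for all $i\notin I$.
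It would not be covered.
\qed
\end{proof}

\begin{proposition}\label{prop:existence}
Let $\Gamma$ be prime, and let $\Gamma',\Delta$ range over prime theories.
\begin{description}
\item[$\mathbf{(1)}$] $[A]\square B\in\Gamma$ if and only if $[A]B\in\Delta$ whenever $\Gamma\subseteq\Gamma'R_{\Lo}\Delta$ and $A\in\Gamma'\cap\Delta$.
\item[$\mathbf{(2)}$] $\an{A}\lozenge B\in\Gamma$ if and only if there are $\Gamma',\Delta$ with $\Gamma\supseteq\Gamma'R_{\Lo}\Delta$, $A\in\Gamma'$ and $\an{A}B\in\Delta$.
\end{description}
\end{proposition}
\begin{proof}
The direction from left to right in $\mathbf{(1)}$ and the direction from right to left in $\mathbf{(2)}$ follow from the definition of $R_{\Lo}$.

Suppose $[A]\square B\notin\Gamma$.
Let $\Gamma'\supseteq\Gamma$ be a maximal theory omitting this formula, as in~\cite[Proposition~8]{BDGL}.
Then $\Gamma'$ is prime, and it contains $H\to[A]\square B$ for every $H\notin\Gamma'$.
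By $(\mathbf{A2})$, it follows that $A\in\Gamma'$.
Suppose that no $R_{\Lo}$-successor of $\Gamma'$ contains $A$ and omits $[A]B$.
Proposition~\ref{prop:compactness} and $(\mathbf R\square)$ then give a theorem $G\wedge(H\to[A]\square B)\to[A]\square B$ with $G\in\Gamma'$ and $H\notin\Gamma'$.
Hence $[A]\square B\in\Gamma'$, a contradiction.

Suppose $\an{A}\lozenge B\in\Gamma$.
Let $\Gamma'\subseteq\Gamma$ be a minimal prime theory containing this formula.
Then $A\in\Gamma'$.
Suppose that no $R_{\Lo}$-successor of $\Gamma'$ contains $\an{A}B$.
Proposition~\ref{prop:compactness} gives links with $G\in\Gamma'$, $H\notin\Gamma'$ and $\Pi(\an{A}B,\bot)\subseteq\Lo$.
Proposition~\ref{prop:minimal} gives $K\notin\Gamma'$ such that $\an{A}\lozenge B\to G\vee K$ is a theorem.
By $(\mathbf R\lozenge)$, we obtain $H\vee K\in\Gamma'$, which contradicts primeness.
\qed
\end{proof}

\section{Completeness}\label{sec:completeness}

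The \emph{canonical model} of $\Lo$ consists of the prime theories, ordered by inclusion, with the relation $R_{\Lo}$ and the valuation $V(p)=\{\Gamma:p\in\Gamma\}$.
Announcements cannot be translated away beforehand, so its truth lemma must cover all formulas.

\begin{proposition}[Completeness]\label{prop:completeness}
In each of $\Fo$ and $\Fo_{\square}$, the theorems of $\Hc_{\min}$ are exactly the $\Cl_{\min}$-valid formulas, and the theorems of $\Hc_{\equ}$ are exactly the $\Cl_{\equ}$-valid formulas.
\end{proposition}
\begin{proof}
Theorems are valid by Proposition~\ref{prop:soundness}.
Call a formula \emph{correct} if, in the canonical model, it holds exactly at the prime theories containing it.
Atoms and constants are correct, and $\vee,\wedge,\to$ preserve correctness by separation.
The connectives $\square$ and $\lozenge$ preserve it by $(\mathbf{A1})$ and Proposition~\ref{prop:existence} with $A=\top$.

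\smallskip\noindent
{\bf We claim that all formulas are correct.}
By induction on $\prec$, it remains to consider $[A]C$.
If $C$ is $\square B$ or $\lozenge B$, then $A$ and $[A]B$ are correct by the induction hypothesis.
By Propositions~\ref{prop:unfolding} and~\ref{prop:existence}, so are $[A]\square B$ and $\an{A}\lozenge B$.
By $(\mathbf{A2})$, so is $[A]\lozenge B$.
In the other cases, a reduction axiom makes $[A]C$ both provably and semantically equivalent to a propositional combination of $\prec$-smaller formulas.
This proves the claim.

A formula outside $\Lo$ is omitted by some prime theory, so it is not true in the canonical model.
This settles $\Hc_{\min}$.
For $\Hc_{\equ}$, the relation $R_{\Lo}$ is symmetric because links are closed under converse, and reflexive because of the axioms $G\wedge C\to H\vee D$.
Proposition~\ref{prop:covers} then gives a countermodel based on a frame of $\Cl_{\equ}$.
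\qed
\end{proof}

Finally, we show that a rule with a fresh atom, in the tradition of Gabbay's irreflexivity rule~\cite{Gabbay}, escapes Proposition~\ref{prop:main}.
An atom keeps its value under announcements, so it can carry a truth set from one context to another.
Write $\nu(p,A)$ for $(p\leftrightarrow A)\wedge\square(p\leftrightarrow A)$.
Let $\Hc_{\nu}$ be the calculus in $\Fo_{\square}$ consisting of the basic calculus, $(\mathbf{AN})$, $(\mathbf{RE})$, necessitation for $\square$, the axiom $\square(A\to B)\to(\square A\to\square B)$ and the following, where $p,q$ range over atoms:
\begin{description}
\item[$(\mathbf{N1})$] $\square[A]B\to[A]\square B$;
\item[$(\mathbf{N2})$] $\nu(p,A)\wedge\nu(q,[A]B)\to([A]\square B\leftrightarrow[p]\square q)$;
\item[$(\mathbf{N3})$] $\an{p}\square q\wedge[A]\square(p\vee B)\to[A]\square(q\vee B)$;
\item[$(\mathbf{NAME})$] from $\nu(p,A)\to B$, infer $B$, provided $p$ occurs in neither $A$ nor $B$.
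\end{description}

\begin{proposition}\label{prop:naming}
The theorems of $\Hc_{\nu}$ are exactly the $\Cl_{\min}$-valid formulas of $\Fo_{\square}$.
\end{proposition}
\begin{proof}
The axioms $(\mathbf{N1})$--$(\mathbf{N3})$ are valid by Proposition~\ref{prop:unfolding}.
The rule $(\mathbf{NAME})$ preserves validity, since $p$ can be given the truth set of $A$.
By Proposition~\ref{prop:completeness}, it suffices to show that the theorems are closed under $(\mathbf R\square)$.
In this proof, theories are taken with respect to $\Hc_{\nu}$; Proposition~\ref{prop:minimal} applies to them unchanged.

Consider links $(\an{A_i}\square B_i,\bot,A_i,[A_i]B_i)$ for $i\in(m)$, and suppose that the members of $\Pi(A_0,[A_0]B_0)$ are theorems.
We derive $G\to[A_0]\square B_0$.
Choose distinct new atoms $p_i,q_i$ for $0\leq i\leq m$.
Let $\Theta$ be the theory generated by $G$ and all $\nu(p_i,A_i)$ and $\nu(q_i,[A_i]B_i)$.
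Put $T=\{C:[p_0]\square C\in\Theta\}$.
By the two necessitation rules and the distribution of $\square$ and $[p_0]$ over implication, $T$ is a theory.

For $I\subseteq(m)$, let $C_I$ be the formula $\bigwedge_{i\in I}q_i\to q_0\vee\bigvee_{i\in(m)\setminus I}p_i$.
Necessitation of the premises, together with the formulas $\nu$, gives $\square(p_0\to C_I)\in\Theta$.
Since $C_I$ is simple, the reduction axioms prove $[p_0]C_I\leftrightarrow(p_0\to C_I)$.
Hence $C_I\in T$ by $(\mathbf{N1})$.
Moreover, for $i\in(m)$, we have $\an{p_i}\square q_i\in\Theta$ by $(\mathbf{N2})$.
By $(\mathbf{N3})$, $p_i\vee K\in T$ therefore implies $q_i\vee K\in T$.

\smallskip\noindent
{\bf We claim that $q_0\in T$.}
Otherwise, some minimal prime theory $\Delta\supseteq T$ omits $q_0$.
If $i\in(m)$ and $p_i\in\Delta$, then Proposition~\ref{prop:minimal} gives $K\notin\Delta$ with $p_i\vee K\in T$, so $q_i\in\Delta$.
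For $I=\{i\in(m):q_i\in\Delta\}$, it follows that $C_I\notin\Delta$, a contradiction.

Thus $[p_0]\square q_0\in\Theta$, and $(\mathbf{N2})$ gives $[A_0]\square B_0\in\Theta$.
So there is a theorem in which the formulas $\nu$ are successive antecedents of $G\to[A_0]\square B_0$.
Each new atom occurs in only one of them, and $(\mathbf{NAME})$ removes them one by one.
\qed
\end{proof}

\section{Conclusion}

The change of language made in~\cite{BDGL} is needed for reduction axioms, and it is needed for any finite standard axiomatization of $\Cl_{\min}$ or $\Cl_{\equ}$.
Over $\Cl_{\min}$, it no longer suffices for either purpose once P\v{r}enosil's possibility is restored.
We close with three questions.

First, Proposition~\ref{prop:main} concerns schematic rules that preserve truth, whereas the rule of Proposition~\ref{prop:naming} has a side condition and preserves only validity.
We have not settled the intermediate case of schematic rules without side conditions that preserve only validity.

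Second, Proposition~\ref{prop:dichotomy} concerns five particular frame conditions.
One may ask for which other classes of birelational frames a finite standard axiomatization over the modal validities forces announcements to be eliminable.

Third, relativized operators are added to other logics in order to obtain reduction axioms, conditional belief being the best known example.
It would be interesting to know whether the pseudo-models of Section~\ref{sec:pseudo} have counterparts there.

\begin{thebibliography}{99}
\bibitem{BDGL} Balbiani, P., van Ditmarsch, H., Gencer, \c{C}., Lerouvillois, C.: A minimal intuitionistic public announcement logic. arXiv:2611.14408 (2026)
\bibitem{BG16} Balbiani, P., Galmiche, D.: About intuitionistic public announcement logic. In: Advances in Modal Logic, vol.~11. College Publications (2016)
\bibitem{BG25} Balbiani, P., Gencer, \c{C}.: Intuitionistic modal logics: a minimal setting. arXiv:2502.19060 (2025)
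\bibitem{BG26} Balbiani, P., Gencer, \c{C}.: Four intuitionistic modal connectives. arXiv:2606.07348 (2026)
\bibitem{BMS} Baltag, A., Moss, L., Solecki, S.: The logic of public announcements, common knowledge, and private suspicions. In: Proceedings of TARK VII. Morgan Kaufmann (1998)
\bibitem{BEK} van Benthem, J., van Eijck, J., Kooi, B.: Logics of communication and change. Information and Computation 204 (2006)
\bibitem{CZ} Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)
\bibitem{FS} Fischer Servi, G.: Axiomatizations for some intuitionistic modal logics. Rendiconti del Seminario Matematico, Universit\`a e Politecnico di Torino 42 (1984)
\bibitem{Gabbay} Gabbay, D.: An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In: Aspects of Philosophical Logic. Reidel (1981)
\bibitem{GK} Goranko, V., Kuusisto, A.: Logics for propositional determinacy and independence. Review of Symbolic Logic 11 (2018)
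\bibitem{LV} Litak, T., Visser, A.: Lewis meets Brouwer: constructive strict implication. Indagationes Mathematicae 29 (2018)
\bibitem{MPS} Ma, M., Palmigiano, A., Sadrzadeh, M.: Algebraic semantics and model completeness for intuitionistic public announcement logic. Annals of Pure and Applied Logic 165 (2014)
\bibitem{Monk} Monk, J.D.: Nonfinitizability of classes of representable cylindric algebras. Journal of Symbolic Logic 34 (1969)
\bibitem{Plaza} Plaza, J.: Logics of public communications (1989). Reprinted in Synthese 158 (2007)
\bibitem{Prenosil} P\v{r}enosil, A.: A duality for distributive unimodal logic. In: Advances in Modal Logic, vol.~10. College Publications (2014)
\bibitem{WC} Wang, Y., Cao, Q.: On axiomatizations of public announcement logic. Synthese 190, 103--134 (2013)
\bibitem{Wijesekera} Wijesekera, D.: Constructive modal logics I. Annals of Pure and Applied Logic 50 (1990)
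\end{thebibliography}
\end{document}
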